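# Admissible Step Sizes in Information-Geometric Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

*Information-Geometric Optimization* (IGO) minimizes a function by moving a search distribution along a natural gradient. For an exponential family in expectation parameters, Akimoto and Ollivier proved that no step of size at most $1$ can worsen the $q$-quantile of the objective, whatever the objective and the search space. Their argument leaves out the natural parameters, in which Boltzmann machines and other log-linear models are usually updated.

We determine how much of the guarantee survives there. For Boltzmann machines on $d$ bits, the largest admissible step size is $\exp(-\Theta(d^2\ln d))$, and steps of this order can fail even in runs started from the uniform distribution. A graphical model has an admissible step size independent of the alphabet if and only if its graph is chordal. The worst case over chordal graphs on $d$ vertices is $\Theta(\sqrt{\ln d/d})$. Finally, among updates along Amari's $\alpha$-geodesics, only the one treated by Akimoto and Ollivier has a positive step size valid for all exponential families, and their constant $1$ is optimal.

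## 1. Introduction

Information-Geometric Optimization (IGO) [15] maintains a probability distribution on the search space, gives weight to the best points under this distribution, and follows the natural gradient of the expected weight. In continuous time, the trajectory does not depend on how the distributions are parametrized. An algorithm takes finite steps, however, and then each parametrization gives a different method.

Akimoto and Ollivier [1] analyzed finite steps for exponential families in *expectation parameters*. With an infinite population and selection of the best fraction $q$, the $q$-quantile of the objective never increases when the step size is at most $1$. This range is the same for every objective, search space and family. Guilmeau, Chouzenoux and Elvira [11] later derived the result from a divergence condition, which also covers certain updates of mixtures and heavy-tailed distributions. Kimura and Akimoto [12] study convergence in the same parameters for Gaussian distributions.

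For a model with interacting variables, an update in expectation parameters requires finding the distribution with prescribed moments, which is a hard problem in itself. Such models are therefore updated in *natural parameters*. This is the case for the algorithm of Malagò, Matteucci and Pistone [14] and for the restricted Boltzmann machines of [15]. Remark 3 of [1] points out that the former is not covered by the guarantee. Since the two updates agree to first order, one might hope that a smaller constant, or a step size polynomially small in the dimension, would restore it.

In this article we show that it would not. For Boltzmann machines on $d$ bits, the largest admissible step size in natural parameters lies between $\exp(-d^2\ln d)$ and $\exp(-d^2\ln d/100)$ for large $d$ (Theorem 6). Above the latter value, one step can move almost all the probability onto the worst points. Monotonicity also fails, at steps of the same order, in runs started from the uniform distribution (Theorem 11).

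We then identify the graphical models that escape this phenomenon. The admissible step size is bounded below independently of the alphabet exactly when the graph is chordal, and we find its worst-case order in that case (Theorem 12). The bounds on the admissible step size also hold for expected fitness (Corollary 13). Following Fisher geodesics, as proposed by Bensadon [4], does not give a universal step size either. Among all $\alpha$-geodesic updates only that of [1] does, and its range cannot be enlarged (Theorem 5).

Updates in the two dual parametrizations have been compared for likelihood and divergence minimization in [7, 16]. Closest to our mechanism is the work of Bhattacharjee, Campbell and Shome [6]. They use a four-outcome family with a rare extreme outcome to show that the gradient and the Fisher information do not suffice to choose a good step length. Our examples also rest on rare points. The difficulty is to produce them inside a prescribed model whose statistics only take the values $0$ and $1$. For this we borrow the idea of encoding linear equations in three-way tables from De Loera and Onn [8], and we use the ill-conditioned matrices of Alon and Vũ [2]. Ill-conditioned polytopes have served before to force large natural parameters in maximum-entropy and scaling problems [9, 17]. We know of no earlier determination of admissible step sizes for Boltzmann machines or graphical models.

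Section 2 describes the update and gives a sufficient condition for improvement. Section 3 treats geodesic updates on very small search spaces, where the mechanism is easy to see. Section 4 deals with Boltzmann machines, Section 5 with graphical models and Section 6 with expected fitness. Section 7 discusses the scope of the results.

## 2. IGO for Exponential Families

### 2.1 Algorithm Description

Let $X$ be a finite set and $V$ a linear space of real functions on $X$, with basis $1,T_1,\dots,T_{D-1}$. The associated exponential family consists of the distributions $P\propto \exp(\beta\cdot T)$. The reference measure is the counting measure, except in Section 3. The natural parameter is $\beta$ and the expectation parameter is $\mathbb E_P T$. Expectations without a subscript refer to the current distribution $P$.

Fix $q\in(0,1)$ throughout. Constants, and the meaning of "large", may depend on $q$. For an objective $f:X\to\mathbb R$ to be minimized, the $q$-quantile $Q_P(f)$ is the value $Q$ such that
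$$P[f<Q]\le q<P[f\le Q].$$
This is the largest $q$-quantile, as in [1]. The *selection function* $a:X\to[0,1]$ equals $1$ where $f<Q$ and $0$ where $f>Q$. Where $f=Q$, it takes the constant value that makes $\mathbb E a=q$. The weighted preference of [1] for $q$-truncation selection is $W=a/q$. All updates below use an infinite population.

**Statement 1** (Theorem 6 and Corollary 7 in [1]). *Let $0<\delta t\le1$, and let $P'$ be a member of the family with $\mathbb E_{P'}T=\mathbb E T+\delta t\operatorname{Cov}(W,T)$. Then $Q_{P'}(f)\le Q_P(f)$.*

In natural parameters, the IGO step adds $\delta t\operatorname{Cov}(T)^{-1}\operatorname{Cov}(W,T)$ to $\beta$. Up to the factor $\delta t$, these are the coefficients of the least-squares regression of $W$ on $T$. Writing $\Pi$ for the orthogonal projection onto $V$ in $L^2(P)$, the update is thus
$$P'\propto P\,\exp(s\,\Pi a),\qquad s:=\delta t/q. \tag{1}$$

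**Definition 1.** The *largest admissible step size* $\tau(V)$ is the supremum of all $t$ such that the update (1) satisfies $Q_{P'}(f)\le Q_P(f)$ for every $\delta t\in(0,t]$, every $P$ in the family and every $f$.

### 2.2 A Sufficient Condition for Improvement

Set $G:=\Pi a-q$, so that $\mathbb EG=0$ and $\mathbb E[aG]=\mathbb EG^2$. The next lemma adapts the use of Jensen's inequality in [1].

**Lemma 2.** *If $\ln\mathbb Ee^{sG}\le s\,\mathbb EG^2$, then $Q_{P'}(f)\le Q_P(f)$.*

*Proof.* If $G=0$, then $P'=P$. Otherwise, Jensen's inequality for the probability measure $aP/q$ gives
$$\ln\frac{\mathbb E_{P'}a}{q}=\ln\mathbb E\Big[\frac aq e^{sG}\Big]-\ln\mathbb Ee^{sG}\ge \frac sq\,\mathbb EG^2-s\,\mathbb EG^2>0 .$$
Hence $P'[f\le Q_P(f)]\ge\mathbb E_{P'}a>q$. ∎

Call $B\subset X$ an *interpolation set* if restriction from $V$ to $\mathbb R^B$ is bijective. For $y\in B$, let $L^B_y\in V$ equal $1$ at $y$ and $0$ on the rest of $B$. Define
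$$\kappa:=\max_B\,\max_{x\in X}\sum_{y\in B}|L_y^B(x)|\ \ge 1 .$$

**Statement 3** (see [5]). *For any $P$ with full support and any function $a$, the weighted least-squares fit $\Pi a$ is a convex combination of the interpolants $\sum_{y\in B}a(y)L^B_y$, where $B$ ranges over interpolation sets. In particular, $\|\Pi a\|_\infty\le\kappa\|a\|_\infty$.*

**Proposition 4.** *We have $\tau(V)\ge q/\kappa$. If $V$ is spanned by functions with values in $\{0,1\}$, then $\kappa\le D^{D/2+1}$.*

*Proof.* We use the inequality
$$e^u\le1+u+u^2\qquad(u\le1). \tag{2}$$
If $s\le1/\kappa$, then $sG\le1$ by Statement 3. So $\ln\mathbb Ee^{sG}\le s^2\mathbb EG^2\le s\,\mathbb EG^2$, and Lemma 2 applies.

For the second claim, Cramer's rule writes $L_y^B(x)$ as a ratio of determinants of $D\times D$ matrices with entries in $\{0,1\}$. The denominator is a nonzero integer. The numerator is at most $D^{D/2}$ in absolute value, by Hadamard's inequality. ∎

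## 3. Geodesic Updates

The two updates above belong to a one-parameter family. For $\alpha\in\mathbb R$, the *$\alpha$-update* follows for time $\delta t$ the geodesic of Amari's $\alpha$-connection [3] whose initial velocity is the natural gradient. The value $\alpha=-1$ gives the update of Statement 1, $\alpha=1$ gives (1), and $\alpha=0$ gives geodesic IGO [4].

We only need families with a single statistic, $P_\beta\propto e^{\beta T}P$. Put $I(\beta)=\operatorname{Var}_{P_\beta}T$ and $\nu=(1-\alpha)/2$. The geodesic equation is $\ddot\beta+\nu(I'/I)\dot\beta^2=0$, so $I^\nu\dot\beta$ is constant. The $\alpha$-update therefore moves from $0$ to $\beta'$ when
$$\delta t=\frac{I(0)^{1-\nu}}{\operatorname{Cov}(W,T)}\int_0^{\beta'}I(\beta)^\nu\,d\beta . \tag{3}$$

**Theorem 5.** *Let $\varepsilon>0$ and $\alpha\ne-1$. There are an exponential family on at most four points, an objective, and a step size $\delta t\le\varepsilon$ for which an $\alpha$-update strictly increases the $q$-quantile. For $\alpha=-1$, the same holds with $\delta t\le1+\varepsilon$.*

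*Proof.* In each case $X\subset\mathbb R$ and $T(x)=x$. The objective is $0$ at one point $x^*$ with $P(x^*)>q$, and $1$ elsewhere. Then $\operatorname{Cov}(W,T)=x^*-\mathbb ET$, and the quantile increases as soon as $P'(x^*)<q$. We let $K\to\infty$, and fix $p\in(q,1)$.

*Case $\nu<1$.* Take $X=\{0,1,K\}$, $x^*=1$, $P(1)=q+1/K$ and $P(K)=K^{-2}$. Both $\operatorname{Cov}(W,T)$ and $I(0)$ have positive finite limits. Choose $\sigma\in(1,2)$ with $\sigma\nu<1$, and let $\beta'=\sigma\ln K/K$. Since $K^{\sigma-2}\gg\ln K/K$,
$$P_{\beta'}(1)=q-(q+o(1))K^{\sigma-2}<q .$$
On $[0,\beta']$, the variance $I$ is bounded below by a positive constant and is $O(K^\sigma)$. So (3) gives $\delta t=O(\beta'\max(1,K^{\sigma\nu}))\to0$.

*Case $\nu>1$.* Take $X=\{-1,0,1,K\}$, $x^*=0$, $P(0)=p$, $P(-1)=(1-p)/3$ and $P(K)=K^{-3/2}$. Then $\operatorname{Cov}(W,T)\to-(1-p)/3$ and $I(0)\sim K^{1/2}$. Fix $\beta'<0$ with $3pe^{\beta'}/(1-p)<q$, so that $P_{\beta'}(0)<q$. We have
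$$I(\beta)\le\mathbb E_{P_\beta}T^2\le1+K^{1/2}e^{\beta K}/p .$$
The integral in (3) is therefore $O(1+K^{\nu/2-1})$, and $\delta t=O(K^{(1-\nu)/2}+K^{-1/2})\to0$.

*Case $\nu=1$.* Take $X=\{0,1,K\}$, $x^*=1$, $P(1)=p$ and $P(0)=P(K)$. The mean $\eta=\mathbb ET$ tends to infinity, and the update replaces it with $\eta+\delta t(1-\eta)$. For $\delta t=(\eta-q/2)/(\eta-1)\to1$, the new mean is $q/2$. Hence $P'(1)\le q/2$. ∎

## 4. Boltzmann Machines

The families of Theorem 5 were designed to fail. We now turn to a standard one. The *Boltzmann machine* on $X=\{0,1\}^d$ corresponds to the space $V_d$ of polynomials of degree at most $2$. Its natural parameters are the weights and biases.

**Theorem 6.** *For all large $d$,*
$$\exp(-d^2\ln d)\le\tau(V_d)\le\exp(-d^2\ln d/100).$$
*Moreover, there are a Boltzmann machine $P$, with weights and biases bounded by a polynomial in $d$, and an objective $f:X\to\{0,1,2\}$ such that for every $\delta t\ge\exp(-d^2\ln d/100)$,*
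$$P[f=2]\le2^{-d}\qquad\text{and}\qquad P'[f=2]\ge1-2^{-d}.$$

The step has Fisher norm $s(\mathbb EG^2)^{1/2}\le\delta t/\sqrt q$ at $P$. A trust region based on this norm, of any inverse-polynomial radius, therefore does not prevent the failure.

The idea is to concentrate $P$ on a set $F$ where the selection function can be fitted exactly, but only by functions that are enormous somewhere outside $F$. The regression accepts this, because those points are rare. The update then exponentiates the fitted values.

**Definition 2.** Let $H\in V$ take non-negative integer values, and take the value $1$ at exactly two points $x^+,x^-$. Put $F=\{H=0\}$ and $C=F\cup\{x^+,x^-\}$. A *relation* is a function $c:C\to\mathbb R$ with $\sum_{x\in C}c(x)h(x)=0$ for all $h\in V$. Given $x^0\in F$, we call $(H,x^0)$ a *lever of ratio $K>0$* if every relation satisfies $|c(x^0)|=K|c(x^+)|$ and some relation has $c(x^+)\ne0$.

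**Lemma 7.** *Let $(H,x^0)$ be a lever of ratio $K$. Let $b\ge b_0:=\ln(4\kappa^4|X|)$ and $P\propto e^{-bH}$.*

*(i) Suppose $a:X\to[0,1]$ coincides on $F$ with $a_0+\Delta\mathbf 1_{x^0}$, where $a_0,\Delta\in[0,1]$. Then*
$$\Pi a\le2\ \text{ on }F,\qquad\max\{\Pi a(x^+),\Pi a(x^-)\}\ge\Delta K/2-1 .$$

*(ii) Assume $|F|>1/q$, $K\ge24/(1-q)$ and $\varepsilon:=|X|e^{-b}<\min\{q,(1-q)/2\}$. Let $f$ equal $0$ at $x^0$, $1$ on the rest of $F$, and $2$ outside $F$. Then for every $\delta t\ge16b/((1-q)K)$, we have $P[f=2]\le\varepsilon$ and $P'[f=2]\ge1-\varepsilon$. In particular, the $q$-quantile increases.*

**Lemma 8.** *The space $V_d$ has a lever with $\ln K=(1/98+o(1))\,d^2\ln d$, such that $|F|\to\infty$ and the coefficients of $H$ are bounded by a polynomial in $d$.*

These lemmas are proved in the next two subsections.

*Proof of Theorem 6.* Here $D=1+d(d+1)/2$. Proposition 4 gives $\ln\kappa\le(1/2+o(1))d^2\ln d$, hence the lower bound. For the rest, apply Lemma 7(ii) to the lever of Lemma 8 with $b=b_0+d$. Then $\varepsilon\le2^{-d}$ and $b=O(d^2\ln d)$, so $16b/((1-q)K)\le\exp(-d^2\ln d/100)$ for large $d$. ∎

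### 4.1 The Effect of a Lever

*Proof of Lemma 7.* (i) Identify each point with the corresponding evaluation functional on $V$. Let $B_0$ be a maximal linearly independent subset of $F$. The point $x^-$ is independent of $B_0$, because $H$ vanishes on $B_0$ and not at $x^-$. Extend $B_0\cup\{x^-\}$ to an interpolation set $B$, and write $L_y=L^B_y$.

Each $x\in F\setminus B_0$ is a combination of the points $y\in B_0$, with coefficients $L_y(x)$. This gives a relation supported on $F$, and every such relation vanishes at $x^0$. Therefore $x^0\in B_0$, and $L_{x^0}=\mathbf 1_{x^0}$ on $F$.

Testing a relation against $H$ gives $c(x^-)=-c(x^+)$. Since some relation has $c(x^+)\neq0$, we obtain
$$h(x^+)-h(x^-)=\sum_{y\in B_0}c_y\,h(y)\qquad(h\in V) \tag{4}$$
for some coefficients $c_y$. Taking $h=1$ shows $\sum c_y=0$. Taking $h=L_y$ shows $c_y=L_y(x^+)$, so $\sum|c_y|\le\kappa$. By the definition of a lever, $|c_{x^0}|=K$.

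Let $\rho=\Pi a-a$. Statement 3 gives $|\rho|\le2\kappa$. The function $a_0+\Delta L_{x^0}\in V$ equals $a$ on $F$, and differs from it by at most $2\kappa$ elsewhere. Since $\Pi a$ is the best fit,
$$\sum_xe^{-bH(x)}\rho(x)^2\le4\kappa^2|X|e^{-b}\le\kappa^{-2}.$$
Thus $|\rho|\le1/\kappa$ on $F$, and in particular $\Pi a\le2$ there. Substituting $h=\Pi a$ in (4) now gives
$$|\Pi a(x^+)-\Pi a(x^-)|\ge\Delta K-1 . \tag{5}$$

Finally, $\rho$ is orthogonal to $H$. Since $b>1$, this yields
$$e^{-b}\,|\rho(x^+)+\rho(x^-)|\le\sum_{H(x)\ge2}2\kappa\,H(x)e^{-bH(x)}\le4\kappa|X|e^{-2b}\le e^{-b}.$$
As $a\ge0$, we get $\Pi a(x^+)+\Pi a(x^-)\ge-1$. Together with (5), this proves (i).

(ii) Clearly $P(X\setminus F)\le\varepsilon$. Since $P(x^0)\le1/|F|<q<P(F)$, the quantile is $1$. The selection function equals $1$ at $x^0$, and equals a constant $a_0\le q/P(F)\le2q/(1+q)$ on the rest of $F$. So (i) applies with $\Delta=1-a_0\ge(1-q)/2$.

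Comparing the mass of $F$ with that of the favored point among $x^\pm$, we find
$$P'(F)\le|X|\exp\big(b-s(\Delta K/2-3)\big).$$
Now $\Delta K/2-3\ge\Delta K/4\ge(1-q)K/8$ and $s\ge\delta t$. The right-hand side is therefore at most $|X|e^{-b}=\varepsilon$. ∎

### 4.2 Construction of Levers

We encode linear equations by flows, in the spirit of [8]. Take a finite set of nodes, a linear space $\mathcal A$ of functions on the nodes, and sets $E_0,\dots,E_k$ of arcs. An arc $e$ is an ordered pair $(e^-,e^+)$ of distinct nodes. Let
$$C=\{(j,e,p):\ e\in E_j,\ p\in\{e^-,e^+\}\},$$
and consider on $C$ the functions
$$h(j,e,p)=h_1(j,e)+h_2(e,p)+\psi_j(p), \tag{6}$$
with $h_1,h_2$ arbitrary and $\psi_j\in\mathcal A$. A *flow* is a real function $\varphi$ on arcs. It is *balanced* if $\sum_e\varphi(e)(\psi(e^+)-\psi(e^-))=0$ for all $\psi\in\mathcal A$.

**Lemma 9.** *A function $c$ on $C$ annihilates all functions (6) if and only if $c(j,e,e^\pm)=\pm\varphi_j(e)$, where $\varphi_1,\dots,\varphi_k$ are balanced flows supported on $E_1,\dots,E_k$, and $\varphi_0=-(\varphi_1+\dots+\varphi_k)$ is supported on $E_0$.*

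*Proof.* Annihilating all $h_1$ means that $c$ has the form $\pm\varphi_j(e)$. Annihilating all $h_2$ then means that $\sum_j\varphi_j=0$. Annihilating all $\psi_j$ means that each $\varphi_j$ is balanced, and for $j=0$ this follows from the other conditions. ∎

We will chain about $d/7$ copies of one ill-conditioned dependence, all sharing the same block of bits.

**Statement 10** (Alon and Vũ [2]). *The largest absolute value of an entry of $M^{-1}$, over all invertible $m\times m$ matrices $M$ with entries in $\{0,1\}$, is $m^{(1/2+o(1))m}$.*

*Proof of Lemma 8.* Let $m=\lfloor(d-4)/7\rfloor$. Choose $M$ and indices $i,i'$ with $R:=|(M^{-1})_{ii'}|=m^{(1/2+o(1))m}>1$. Let $Y\subset\{0,1\}^m$ consist of $0$, the columns of $M$, and the $i'$-th unit vector $p'$. These $m+2$ points are distinct and affinely span $\mathbb R^m$. Up to scaling they have a unique affine dependence $\gamma$:
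$$\sum_{p\in Y}\gamma(p)=0,\qquad\sum_{p\in Y}\gamma(p)\,p=0 .$$
Normalize it by $\gamma(p')=1$. The $i$-th column $p''$ of $M$ then has $|\gamma(p'')|=R$.

*The flows.* The nodes are the points of $Y$ and $m+2$ auxiliary nodes $*,z_0,\dots,z_m$. Let $\mathcal A$ be the space of functions $\psi$ with $\sum_{p\in Y}\gamma(p)\psi(p)=0$. A flow is balanced exactly when its net outflow is $t\gamma$ on $Y$, for some $t\in\mathbb R$, and $0$ at the auxiliary nodes.

Call the arcs $\ell_j=(z_j,*)$, $0\le j\le m$, *links*. For $1\le j\le m$, let $E_j$ consist of
$$\ell_{j-1},\quad\ell_j,\quad(p',z_{j-1}),\quad(p'',z_j),\quad\text{and }(p,*)\text{ for all }p\in Y\setminus\{p',p''\}.$$
There are $4m+1$ arcs in all. Let $E_0$ contain all of them except $\ell_1,\dots,\ell_{m-1}$.

For $j\ge1$, the set $E_j$ is a tree. So for each $t_j\in\mathbb R$ it carries exactly one balanced flow $\varphi_j$ with outflow $t_j\gamma$, and
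$$\varphi_j(\ell_{j-1})=t_j,\qquad\varphi_j(\ell_j)=\gamma(p'')\,t_j .$$
The sum of these flows is supported on $E_0$ if and only if $t_{j+1}=-\gamma(p'')t_j$ for $1\le j<m$. Set $x^\pm=(1,\ell_0,\ell_0^\pm)$ and $x^0=(m,\ell_m,*)$. By Lemma 9, the functions $c$ annihilating (6) form a line, on which $c(x^+)=t_1$ and $|c(x^0)|=R^m|t_1|$.

*Encoding by bits.* Represent $(j,e,p)$ by four blocks $(u,v,w,y)$, of lengths $m+1$, $4m+1$, $m+2$ and $m$. The blocks $u$ and $v$ are the unit vectors indexed by $j$ and $e$. If $p$ is auxiliary, then $w$ is the unit vector indexed by $p$ and $y=0$. If $p\in Y$, then $w=0$ and $y=p$. This uses $7m+4$ bits, and any spare bits are set to $0$.

The affine functions of $(w,y)$, restricted to the nodes, are exactly $\mathcal A$. Hence every monomial of degree at most $2$ restricts on $C$ to a function of the form (6). Conversely, $h_1$ is obtained from the products $u_jv_e$. The terms $h_2$ and $\psi_j$ are obtained by multiplying $v_e$ and $u_j$, respectively, by affine functions of $(w,y)$. So the restriction of $V_d$ to $C$ is exactly the space (6).

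*The function $H$.* Write $|\cdot|$ for the number of ones, and put $o=|w|$. Let
$$H_1=(|u|-1)^2+(|v|-1)^2+o(o-1)+(\text{sum of the spare bits}).$$
This is non-negative. It vanishes exactly when $u,v$ are unit vectors, $o\in\{0,1\}$, and the spare bits are $0$.

Let $S_e=0$ if $e$ is a link, and $S_e=e^-\in Y$ otherwise. Define
$$\begin{aligned}H_2={}&\sum_j\sum_{e\notin E_j}u_jv_e+\sum_e\ \sum_{\substack{z\text{ auxiliary}\\ z\ne e^\pm}}v_ew_z+\sum_{e\text{ link}}v_e(1-o)\\&+(1+2o)|y|+\sum_ev_e\big((1-o)|S_e|-2\,S_e\cdot y\big).\end{aligned}$$
Both polynomials are quadratic, with integer coefficients.

Suppose $H_1=0$, and let $e$ be the arc indexed by $v$. The first line of $H_2$ is non-negative. If $o=0$, the second line is the Hamming distance from $y$ to $S_e$. If $o=1$, it equals $3|y|-2S_e\cdot y$, which is non-negative and vanishes only at $y=0$. Thus on $\{H_1=0\}$, the function $H_2$ is non-negative and vanishes exactly on $C$. Now put
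$$H=2\big((1+\max|H_2|)\,H_1+H_2\big)+u_1v_{\ell_0}.$$
It is at least $2$ outside $C$, equals $1$ at $x^\pm$, and vanishes on the rest of $C$. Its coefficients are polynomially bounded, and $|F|\to\infty$. So $(H,x^0)$ is a lever of ratio $K=R^m$, and $\ln K=(1/2+o(1))m^2\ln m=(1/98+o(1))d^2\ln d$. ∎

**Remark 1.** The upper bound on $\tau$ extends to restricted Boltzmann machines with $d$ visible units $x$ and $d$ hidden units $x'$, when the Fisher matrix is that of the joint distribution. Replace each product $x_ix_j$ in $bH$ by $x_ix_j'$, add the penalty $\Lambda\sum_i(x_i-x_i')^2$, and let $\Lambda\to\infty$. The distribution converges to $P$ on the diagonal $x=x'$, where the statistics span $V_d$. The projections stay bounded by Statement 3, and their limit points satisfy the normal equations for $P$. So for each fixed $\delta t$, the updated distribution converges to $P'$.

### 4.3 Uniform Initialization

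Theorem 6 starts from a specially chosen distribution. The algorithm can also reach such a distribution by itself.

**Theorem 11.** *Let $\omega=\exp(-d^2\ln d/200)$. For all large $d$, there are an objective $f$ on $\{0,1\}^d$ and a time $t^*\ge1$, bounded by a polynomial in $d$, with the following property. Run (1) for the Boltzmann machine, starting from the uniform distribution, with a step size $\delta t\in[\omega,1]$. If no multiple of $\delta t$ lies in $(t^*,t^*+\omega)$, then the step taken at the first multiple of $\delta t$ beyond $t^*$ strictly increases the $q$-quantile.*

Very few step sizes are excluded. They lie in the intervals $(t^*/n,(t^*+\omega)/n)$. The indices $n$ relevant to a range $[h,2h]$ differ by a factor of at most $4$, so the excluded part of this range has length at most $3\omega$.

*Proof.* The run will follow a path of Gibbs distributions exactly until time $t^*$, when selection starts to favor $x^0$.

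*The objective.* Split the bits into a block $x$ of length $d-1-3k$, one bit $z$, and $k$ triples. Take the lever of Lemma 8 on the block $x$, with the corresponding $b_0$. Set
$$\Lambda=\lceil16b_0\rceil\ge16,\qquad\Phi(x,z)=\Lambda H(x)+8z .$$
The maximum of $\Phi$ is bounded by a polynomial in $d$, whatever $k$ is. So we can choose $k=O(\ln d)$ such that $N:=2^k\ge4\max\Phi/\min(q,1-q)$. We still have $\ln K=(1/98+o(1))d^2\ln d$. Let $U\in\{0,\dots,N-1\}$ be the integer whose binary digits are the parities of the triples.

Let $P^\sigma\propto e^{-\sigma\Phi}$ and $Z(\sigma)=qN+\mathbb E_{P^\sigma}\Phi$. For $0\le\sigma\le1/2$,
$$-Z'(\sigma)=\operatorname{Var}_{P^\sigma}\Phi\ge\operatorname{Var}_{P^\sigma}(8z)\ge1 .$$
As $\sigma$ goes from $1/16$ to $1/4$, the mean $8/(1+e^{8\sigma})$ of $8z$ falls by more than $1$, and hence so does $Z$. Choose $\sigma^*\in[1/16,1/4]$ such that $\zeta^*:=Z(\sigma^*)$ is an integer. Define $t^*=qN\sigma^*$ and
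$$f=\begin{cases}0&\text{if }x=x^0\text{ and }\Phi+U<\zeta^*,\\ \Phi+U&\text{otherwise.}\end{cases}$$

*The selection function.* Write $[\,\cdot\,]_0^1$ for clipping to $[0,1]$. The function $f$ is integer-valued and takes all the values $0,\dots,N-1$. So if $\zeta\in[0,N)$ satisfies $\mathbb E[\zeta-f]_0^1=q$, then the quantile is $\lfloor\zeta\rfloor$ and $a=[\zeta-f]_0^1$.

Suppose the triples are uniform and independent of $(x,z)$. For $\max\Phi\le\zeta<N$, averaging over $U$ gives
$$\bar a:=\mathbb E\big[[\zeta-f]_0^1\,\big|\,x,z\big]=\frac{\zeta-\Phi+g\,\mathbf 1_{x^0}(x)}{N},\qquad g:=\max(\zeta^*-\zeta,0). \tag{7}$$
We solve $\mathbb E\bar a=q$ under $P^\sigma$. For $0\le\sigma\le\sigma^*$, a solution is $\zeta=Z(\sigma)$, with $g=0$. For $\sigma^*<\sigma\le1/2$, a solution is $\zeta=\zeta^*-g$ with
$$g=\frac{\zeta^*-Z(\sigma)}{1-P^\sigma[x=x^0]}\in[\sigma-\sigma^*,\,2\max\Phi].$$
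In both cases $\zeta$ lies in the required range, by the choice of $N$.

*The update.* Given $(x,z,U)$, any two bits from the triples are independent and uniform. Hence $\mathbb E[h\mid x,z,U]=\mathbb E[h\mid x,z]$ for all $h\in V_d$, and so $\Pi a=\Pi\bar a$. Also, $x$ is independent of the other bits, so $\Pi\mathbf 1_{x^0}$ can be computed in the Boltzmann machine on $x$ alone. Since $\Phi\in V_d$, one step sends $P^\sigma$ to
$$P'\propto P^{\sigma+\delta t/(qN)}\exp\Big(\frac{\delta t\,g}{qN}\,\Pi\mathbf 1_{x^0}\Big). \tag{8}$$
By induction, the distribution at time $t$ is exactly $P^{t/(qN)}$, up to and including the first multiple of $\delta t$ beyond $t^*$.

*The failing step.* At that time $\sigma^*+\omega/N\le\sigma\le1/2$. So $g\ge\omega/N$, and the quantile is smaller than $\zeta^*$. The law of $x$ is proportional to $e^{-bH}$ with $b=\sigma\Lambda\ge b_0$. Lemma 7(i), applied to $\mathbf 1_{x^0}$, and (8) give
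$$P'[x\in F]\le2^d\exp\Big(\Lambda-\frac{\omega^2}{N^2}\,(K/2-3)\Big)\le\frac12$$
for large $d$, because $\omega^2K$ grows faster than any polynomial. Thus $\zeta':=qN+\mathbb E_{P'}\Phi\ge qN+\Lambda/2$.

On the other hand, $\sigma^*\Lambda\ge b_0$ implies $\mathbb E_{P^{\sigma^*}}H\le1/4$. Hence $\zeta^*\le qN+4+\Lambda/4\le\zeta'$. Under $P'$ the triples are still uniform and independent of $(x,z)$, so (7) shows that the new quantile is $\lfloor\zeta'\rfloor\ge\zeta^*$. ∎

## 5. Graphical Models

Let $\Gamma$ be a graph on $d\ge2$ vertices and let $X=\{1,\dots,n\}^d$. The *graphical model* of $\Gamma$ corresponds to the space spanned by the functions that depend only on the variables of one clique. Write $\tau(\Gamma,n)$ for its largest admissible step size. A graph is *chordal* if it has no chordless cycle of length at least $4$.

**Theorem 12.**

*(i) If $\Gamma$ has no edges, then $\tau(\Gamma,n)\ge q$ for all $n$.*

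*(ii) If $\Gamma$ is chordal, then $\tau(\Gamma,n)\ge\frac q2\sqrt{\ln d/d}$ for all $n$.*

*(iii) For all large $d$, some tree on $d$ vertices has $\tau(\Gamma,2)=O(\sqrt{\ln d/d})$.*

*(iv) If $\Gamma$ is not chordal, then $\tau(\Gamma,n)\le2^{-n/8}$ for all sufficiently large $n$.*

In particular, $\inf_n\tau(\Gamma,n)>0$ if and only if $\Gamma$ is chordal. Four variables on a cycle already force an exponentially small step size.

*Proof.* We begin by computing the projection when $\Gamma$ is chordal. The vertices can be ordered so that the earlier neighbors of each vertex $i$ form a clique $N_i$, and every $P$ in the model satisfies $P(x_i\mid x_1,\dots,x_{i-1})=P(x_i\mid x_{N_i})$ [13].

Let $\mathcal V_i$ be the space of functions of $(x_i,x_{N_i})$ with zero conditional mean given $x_{N_i}$. These spaces consist of martingale differences, so they are mutually orthogonal. Together with the constants they span $V$, by induction on the last vertex of a clique. Hence
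$$G=\sum_iG_i,\qquad G_i=\mathbb E[a\mid x_i,x_{N_i}]-\mathbb E[a\mid x_{N_i}]. \tag{9}$$
We have $|G_i|\le1$, and the conditional variance of $G_i$ given the earlier variables is at most $1/4$.

(i) The $G_i$ are independent. For $s\le1$, inequality (2) gives $\ln\mathbb Ee^{sG}\le s^2\mathbb EG^2$, and Lemma 2 applies.

(ii) Let $S\le d/4$ be the sum of the conditional variances, so that $\mathbb ES=\mathbb EG^2$. For $s\le1/2$, applying (2) to each increment gives the usual exponential supermartingale bound $\mathbb Ee^{2sG-4s^2S}\le1$ (compare [10]). By the Cauchy–Schwarz inequality,
$$(\mathbb Ee^{sG})^2\le\mathbb Ee^{4s^2S}\le1+4s^2e^{s^2d}\,\mathbb ES .$$
So $\ln\mathbb Ee^{sG}\le2s^2e^{s^2d}\,\mathbb EG^2$. If $s\le\frac12\sqrt{\ln d/d}$, then $2se^{s^2d}\le d^{-1/4}\sqrt{\ln d}<1$, and Lemma 2 applies.

(iii) We may assume $d=2k+1$. Indeed, an extra leaf that is independent of the rest and ignored by $f$ contributes $0$ to (9). Take a root $r$ and $k$ paths $r-y_j-z_j$, with all variables in $\{0,1\}$.

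Let $P[r=1]=1/k$. Given $r$, the $y_j$ are independent. Each equals $1$ with probability $1/k$ if $r=0$, and with probability $1/2$ if $r=1$. The $z_j$ are fair bits, independent of everything else.

Let $A$ be the event that $r=0$, exactly one index $j$ has $y_j=1$, and $z_j=1$ for this index. Set $f=0$ on $A$, $f=2$ when $r=1$, and $f=1$ otherwise. For large $k$, the quantile is at most $1$ and
$$a=a_0\mathbf 1_{r=0}+\Delta\mathbf 1_A,\qquad\Delta\ge\min\{q,(1-q)/2\}.$$
The term of (9) belonging to $z_j$ is $\lambda y_j(2z_j-1)$, where
$$\lambda=\frac\Delta2\,P[r=0,\ y_i=0\text{ for all }i\ne j\mid y_j=1]=\frac{\Delta}{3e}+o(1).$$

Given $r$, the contributions of the $k$ paths to $G$ are independent, centered, and at most $2$ in absolute value. Let $s\le1/2$. Given $r=0$, their variances sum to at most $\mathbb EG^2/P[r=0]\le1$, so (2) gives $\mathbb E[e^{sG}\mid r=0]\le e$. Given $r=1$, we average over the $z_j$ and then apply Jensen's inequality in the $y_j$, obtaining
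$$\mathbb E[e^{sG}\mid r=1]\ge e^{-1}\cosh(s\lambda)^{k/2}.$$
Therefore
$$\frac{P'[r=1]}{P'[r=0]}\ge\frac{\cosh(s\lambda)^{k/2}}{e^2k}.$$
This tends to infinity for $s=(3/\lambda)\sqrt{\ln k/k}$, and the quantile becomes $2$.

(iv) We build a lever from Lemma 9, taking for $\mathcal A$ the space of all functions on the nodes. Balanced flows are then circulations.

Let $m=\lfloor(n-1)/7\rfloor$, and take arcs $\ell_0,\dots,\ell_m,\ell_1',\dots,\ell_m'$ with pairwise disjoint endpoints. For $1\le j\le m$, let $E_j$ be a directed cycle made of $\ell_{j-1},\ell_j',\ell_j$ and three connecting arcs. Let $E_{m+j}$ be a cycle made of $\ell_j$, the arc $\ell_j'$ traversed backwards, and two connecting arcs. Let $E_0$ consist of $\ell_0$, $\ell_m$ and all connecting arcs.

Write $t_j$ and $t'_j$ for the values of circulations on $E_j$ and $E_{m+j}$. Their sum is supported on $E_0$ if and only if $t_j'=t_j$ for all $j$, and $t_j+t_j'+t_{j+1}=0$ for $j<m$. Thus $t_{j+1}=-2t_j$. Set $x^\pm=(1,\ell_0,\ell_0^\pm)$ and $x^0=(m,\ell_m,\ell_m^+)$. The functions annihilating (6) form a line, on which $c(x^+)=t_1$ and $|c(x^0)|=2^{m-1}|t_1|$.

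There are $2m+1$ indices $j$, $7m+1$ arcs and $4m+2$ nodes, so each of these sets fits in the alphabet. Let $i_1,\dots,i_l$ be a chordless cycle of $\Gamma$, with $l\ge4$. Encode $(j,e,p)\in C$ by
$$x_{i_1}=j,\qquad x_{i_2}=e,\qquad x_{i_3}=\dots=x_{i_l}=p,$$
with all other variables equal to $1$. A clique meets the cycle in at most two vertices, which are then consecutive. So the restriction of $V$ to $C$ is exactly (6).

Membership in $C$ is a conjunction of conditions, each involving one vertex or one edge. Let $H$ be twice the number of violated conditions, plus the indicator of $(x_{i_1},x_{i_2})=(1,\ell_0)$. Then $(H,x^0)$ is a lever of ratio $2^{m-1}$, with $|F|\to\infty$.

For fixed $\Gamma$, Proposition 4 shows that $b=b_0+n$ is bounded by a polynomial in $n$. Lemma 7(ii) gives $\tau(\Gamma,n)\le n^{O(1)}2^{-n/7}$, which proves (iv). ∎

## 6. Expected Fitness

The algorithm of [14] performs natural gradient descent on $\mathbb E_Pf$ in natural parameters. With an infinite population it reads
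$$P'\propto P\exp(-\delta t\,\Pi f). \tag{10}$$
This update depends on the scale of $f$, so we normalize to $0\le f\le1$.

**Corollary 13.** *Redefine $\tau$ using the update (10), objectives with values in $[0,1]$, and the requirement $\mathbb E_{P'}f\le\mathbb E_Pf$. The bounds on $\tau$ in Proposition 4 and Theorems 6 and 12 remain true, with $q$ replaced by $1$ in the lower bounds.*

*Proof.* The update (10) is (1) with $a=1-f$ and $s=\delta t$. For non-constant $f$, the proof of Lemma 2 applies with $\mathbb Ea\in(0,1)$ in place of $q$, and shows $\mathbb E_{P'}a\ge\mathbb Ea$. The estimates of $\mathbb Ee^{sG}$ behind the lower bounds used only $0\le a\le1$.

For the upper bounds, divide the three-valued objectives by $2$. Then $a$ has the required form, with $\Delta=1/2$. The expected objective is at most $1/2+o(1)$ before the step and $1-o(1)$ after it. ∎

**Remark 2.** The fitness-proportional update of [1, Theorem 12], carried out in natural parameters with fitness $a\in[0,1]$, has $s=\delta t/\mathbb Ea\ge\delta t$. So the same counterexamples apply to it. The restriction noted in [1, Remark 3] is therefore a property of the algorithm, and no sharper analysis can remove it.

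## 7. Further Discussion

The two parametrizations define the same flow, yet for Boltzmann machines their admissible step sizes differ by a factor $\exp(\Theta(d^2\ln d))$ or more. The simple bound of Proposition 4, which uses only the number of binary statistics, has the correct order in the exponent. Any substantially better guarantee must restrict the objective or the model, or change the update.

These are worst-case statements about infinite populations and the exact Fisher matrix. They do not say that typical problems need such small steps, or that a run which loses ground once cannot recover. They also do not cover regularized Fisher matrices, or rules that test the new distribution before accepting it.

We have not determined the constant in the exponent of Theorem 6. Two other cases remain open: whether the admissible step size for Markov chains tends to $0$ with their length, and how small it is for Boltzmann machines when the update follows Fisher geodesics.
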